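# Restarting Local Search in Non-monotone DR-submodular Maximization: Exact Worst-Case Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much is gained by restarting a local solver when a non-negative DR-submodular function is maximized over a down-closed convex set. A single stationary point under a suitable uniform cap on the coordinates is known to give the ratio $(\sqrt5-1)/4\approx0.309$. Our main result is that adaptivity does not improve this ratio. It covers schemes that run any prescribed number of rounds, choose coordinate-wise caps from earlier answers and random coins, receive a worst-case stationary point in each round, and return the best one. The schemes must leave a positive cap on every coordinate that no answer has yet used. The bad answers can be taken to be strict local maxima.

We also answer the question of Chen, Du, Yang, Xu and Gao on two-phase Frank-Wolfe. With worst-case stationary points, its ratio is exactly $1/4$. A third phase raises the ratio to exactly $2/7$, and further phases add nothing. If the second phase instead starts at the origin and its step sizes tend to zero, the ratio for smooth objectives is exactly $(1-1/e)/2\approx0.316$.

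## 1 Introduction

DR-submodular functions carry the law of diminishing returns from sets to real vectors. They include multilinear extensions of submodular set functions and quadratics with entrywise non-positive Hessian. We consider

$$\mathrm{OPT}=\max_{\mathbf x\in\mathcal P}F(\mathbf x),\tag{1}$$

where $F:[0,1]^n\to\mathbb R_{\ge0}$ is continuously differentiable and DR-submodular, and $\mathcal P\subseteq[0,1]^n$ is compact, convex and down-closed.

For algorithms with value and gradient oracles, problem (1) is now well understood. The ratio rose from $1/e$ (Feldman et al., 2011; Bian et al., 2017) through $0.385$ (Buchbinder and Feldman, 2019; Chen et al., 2023) and $0.401$ (Buchbinder and Feldman, 2024) to $2\sqrt3-3$ (Aggarwal and Du, 2026). Chen et al. (2027) characterized the optimal ratio, which lies between $0.464$ and $0.471$.

A simpler approach is to call a local solver and, if needed, call it again on a smaller domain. One stationary point gives $1/2$ for monotone $F$ (Hassani et al., 2017), but it can be arbitrarily bad in general (Chen et al., 2023). Two remedies are known: the two-phase method ($1/4$; Chekuri et al., 2014; Bian et al., 2017) and restricted local search ($0.309$; Vondrák, 2013; Chekuri et al., 2014; Chen et al., 2023). Both impose upper bounds on the coordinates. Chen et al. (2023) found the two-phase method to be among the best in their experiments, and they left open whether either analysis is tight. This leads to two questions.

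- Is the two-phase method better than $1/4$, and do more phases help?
- Can upper bounds chosen adaptively, over many rounds, beat $0.309$?

**Contribution.** Our main result, Theorem 13, answers the second question negatively for *open restart schemes* (Definition 5). Such a scheme sees only the solver's answers, and it never sets a zero cap on a coordinate that has not yet been used. The class contains both known remedies and their adaptive or randomized combinations. We build a rule that answers every cap with a poor strict local maximum and reveals nothing about a hidden optimum. The one-round case shows that the $0.309$ analysis is tight.

For the first question, Theorem 7 gives the exact ratio for every number $k\ge2$ of phases. Theorem 9 shows that the two-phase method does beat $1/4$, and even $0.309$, when its second phase takes short steps from the origin.

| Method | Previous guarantee | Exact ratio (this work) |
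|---|---|---|
| Two phases, worst-case stationary points | $1/4$ | $1/4$ |
| $k\ge3$ phases, worst-case stationary points | $1/4$ | $2/7$ |
| Best open restart scheme, any $k$, worst-case stationary points | $0.309$ | $(\sqrt5-1)/4$ |
| Two phases, the second from the origin with vanishing steps, smooth $F$ | $1/4$ | $(1-1/e)/2$ |

Several ingredients come from earlier work. Hiding an optimum in a random partition is due to Feige et al. (2011) and Vondrák (2013). Our term $K$ below is built from directed cuts, as in the hard instances of Oveis Gharan and Vondrák (2011). Truncating one submodular function by another, when their difference is monotone, goes back to Lovász (1983). Lemma 6 extends the telescoping arguments of Lee et al. (2010) and Bian et al. (2017). Lemma 8 combines the continuous greedy inequality (Calinescu et al., 2011) with the use of a local optimum as a guide (Buchbinder and Feldman, 2019). A tight $1/4$ example for a different algorithm, Twin Greedy, appears in Sun et al. (2022).

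**Organization.** Section 2 fixes the model. Section 3 treats multi-phase Frank-Wolfe, and Section 4 treats general restart schemes. Section 5 concludes.

## 2 Preliminary

Vector inequalities, $\vee$, $\wedge$ and positive parts are coordinate-wise. We write $\mathbf x^*$ for an optimal solution of (1). For a *cap* $\mathbf u\in[0,1]^n$, let $\mathcal P(\mathbf u)=\{\mathbf x\in\mathcal P:\mathbf x\le\mathbf u\}$.

**Definition 1.** $F$ is DR-submodular if

$$F(\mathbf x+\mathbf h)-F(\mathbf x)\ge F(\mathbf y+\mathbf h)-F(\mathbf y)\tag{2}$$

whenever $\mathbf x\le\mathbf y$, $\mathbf h\ge\mathbf 0$, and all four points lie in the cube.

For twice differentiable $F$, this says that every second partial derivative is non-positive. A DR-submodular function is concave along non-negative directions. If it is non-negative, then (2) gives $F(\mathbf x+\mathbf h)\le F(\mathbf x)+F(\mathbf h)$.

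**Definition 2.** A point $\mathbf x\in\mathcal Q$ is stationary in $\mathcal Q$ if $\langle\nabla F(\mathbf x),\mathbf z-\mathbf x\rangle\le0$ for all $\mathbf z\in\mathcal Q$.

If $\mathcal Q$ is a polytope and this inequality is strict for all $\mathbf z\ne\mathbf x$, then $\mathbf x$ is a strict local maximum in $\mathcal Q$. We use two known results.

**Lemma 3** (Chekuri et al., 2014; Bian et al., 2017, Lemma 1). *If $\mathbf x$ is stationary in a down-closed convex set $\mathcal Q$ and $\mathbf y\in\mathcal Q$, then*
$$2F(\mathbf x)\ge F(\mathbf x\vee\mathbf y)+F(\mathbf x\wedge\mathbf y)\qquad\text{and}\qquad F(\mathbf x)\ge F(\mathbf x\wedge\mathbf y).$$

The second inequality is the first one applied to $\mathbf x\wedge\mathbf y$.

**Lemma 4** (Chen et al., 2023, Theorem 13 and its proof). *Let $m=(3-\sqrt5)/2$. Every stationary point in $\mathcal P(m\mathbf 1)$ has value at least $\frac{(2-m)m}{2}\mathrm{OPT}=\frac{\sqrt5-1}{4}\mathrm{OPT}$.*

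**Definition 5.** In round $j=1,\dots,k$, a *$k$-round restart scheme* chooses a cap $\mathbf u^j$ as a function of $n$, its random coins and the earlier answers. A solver then answers with a stationary point $\mathbf x^j$ in $\mathcal P(\mathbf u^j)$. The output is the answer of largest value. The scheme is *open* if $u^j_i>0$ whenever $x^1_i=\dots=x^{j-1}_i=0$. Its *ratio* is the infimum, over instances and solvers, of the expected output value divided by $\mathrm{OPT}$.

Restricted local search is the open scheme with $k=1$ and $\mathbf u^1=m\mathbf 1$. The *$k$-phase method* is the open scheme with $\mathbf u^j=\mathbf 1-\mathbf x^1-\dots-\mathbf x^{j-1}$. For $k=2$ it is two-phase Frank-Wolfe with arbitrary starting points.

## 3 Performance of Multi-Phase Frank-Wolfe

### 3.1 Negative Results

Both examples below are multilinear functions on matroid polytopes. In each of them, every summand is non-negative and has non-positive second derivatives.

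**Example 1.** On $\mathcal P=\{b_1+b_2+c\le1\}$, let
$$F=c(2-b_1-b_2)+\tfrac12(1-c)(b_1+b_2).$$
At $\mathbf x^1=\mathbf e_{b_1}$ and at $\mathbf x^2=\mathbf e_{b_2}$, the value and all three partial derivatives equal $1/2$. So these are valid answers in the two phases, while $F(\mathbf e_c)=2$.

**Example 2.** Let $k\ge3$. Take variables $a_1,a_2,c,b_1,\dots,b_k\in[0,1]$ with the single constraint $c+\sum_jb_j\le1$, and let
$$F=(a_1+\tfrac12a_2)(1-b_1)+c(2-b_1-b_2)+(1-c)\Big[1-(1-b_1)(1-\tfrac12b_2)\prod_{j\ge3}(1-b_j)\Big].$$
The following points all have value $1$, and each is stationary in its phase.

- At $\mathbf x^1=\mathbf e_{a_1}+\mathbf e_{b_1}$, the gradient vanishes.
- At $\mathbf x^2=\mathbf e_{a_2}+\mathbf e_{b_2}$, the available variables $a_2,c,b_2,\dots,b_k$ all have partial derivative $1/2$.
- At $\mathbf x^j=\mathbf e_{b_j}$ with $j\ge3$, the available variables are $c,b_j,\dots,b_k$. The partial derivatives in $c$ and $b_j$ equal $1$, and the others vanish.

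On the other hand, $F(\mathbf e_{a_1}+\mathbf e_{a_2}+\mathbf e_c)=7/2$.

The ties are inessential. Add $\varepsilon[1-\prod_j(1-b_j)]$ to both functions, and also add $\varepsilon[a_1+b_1(1-a_2)]$ to the second. Every answer then becomes a strict local maximum in its phase.

### 3.2 The Third Phase

**Lemma 6.** *The first three phases satisfy $3F(\mathbf x^1)+2F(\mathbf x^2)+2F(\mathbf x^3)\ge2\,\mathrm{OPT}$.*

*Proof.* Put $\mathbf r^1=\mathbf x^*$, and for $j\le3$ define
$$\mathbf o^j=\mathbf r^j\wedge\mathbf x^j,\qquad \mathbf r^{j+1}=\mathbf r^j-\mathbf o^j,\qquad \mathbf h^j=\mathbf x^j-\mathbf o^j.$$
Then $\mathbf r^j=(\mathbf x^*-\sum_{i<j}\mathbf x^i)^+\in\mathcal P(\mathbf u^j)$ and $\mathbf x^j\vee\mathbf r^j=\mathbf r^j+\mathbf h^j$. Moreover $\mathbf x^*+\sum_j\mathbf h^j=\mathbf x^*\vee\sum_j\mathbf x^j\le\mathbf 1$. Adding the vectors $\mathbf h^j$ one at a time and using (2),
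$$0\le F\Big(\mathbf x^*+\sum_{j=1}^3\mathbf h^j\Big)\le F(\mathbf r^1)+\sum_{j=1}^3\big[F(\mathbf x^j\vee\mathbf r^j)-F(\mathbf r^j)\big].$$
Since $F(\mathbf r^{j+1})\ge F(\mathbf r^j)-F(\mathbf o^j)$, we obtain
$$\sum_{j=1}^3F(\mathbf x^j\vee\mathbf r^j)\ge F(\mathbf r^2)+F(\mathbf r^3)\ge2\,\mathrm{OPT}-2F(\mathbf o^1)-F(\mathbf o^2).$$
Lemma 3 now gives $2\sum_{j\le3}F(\mathbf x^j)\ge2\,\mathrm{OPT}-F(\mathbf o^1)\ge2\,\mathrm{OPT}-F(\mathbf x^1)$. ∎

**Theorem 7.** *The ratio of the $k$-phase method is exactly $1/4$ for $k=2$ and exactly $2/7$ for every $k\ge3$.*

*Proof.* The guarantees are Proposition 1 of Bian et al. (2017) and Lemma 6. Examples 1 and 2 match them. ∎

### 3.3 Short Steps in the Second Phase

Let $\mathbf x$ be any stationary point in $\mathcal P$, and put $\mathcal Q=\mathcal P(\mathbf 1-\mathbf x)$. We run the ordinary Frank-Wolfe iteration on $\mathcal Q$ from the origin, with step sizes $\alpha_i\in[0,1]$:

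$$\mathbf y^0=\mathbf 0,\qquad\mathbf v^i\in\arg\max_{\mathbf v\in\mathcal Q}\langle\nabla F(\mathbf y^i),\mathbf v\rangle,\qquad\mathbf y^{i+1}=\mathbf y^i+\alpha_i(\mathbf v^i-\mathbf y^i).\tag{3}$$

In this subsection $\nabla F$ is $L$-Lipschitz and $D$ is the Euclidean diameter of $\mathcal P$. Let $\sigma_i=1-\prod_{j<i}(1-\alpha_j)$.

**Lemma 8.** $F(\mathbf x)+F(\mathbf y^T)\ge\sigma_T(1-1/e)\,\mathrm{OPT}-\frac12LD^2\sum_{i<T}\alpha_i^2$.

*Proof.* Let $\mathbf r=(\mathbf x^*-\mathbf x)^+\in\mathcal Q$. Put $\beta_0=F(\mathbf r)$ and $\beta_1=F(\mathbf x+\mathbf r)=F(\mathbf x\vee\mathbf x^*)$.

By induction, $\mathbf y^i\in\sigma_i\mathcal Q$. Hence $\mathbf y^i\vee\mathbf r=\mathbf r+\sigma_i\mathbf h$ for some $\mathbf h\ge\mathbf 0$ with $\mathbf r+\mathbf h\le\mathbf 1-\mathbf x$. Concavity along $\mathbf h$ and (2) give
$$F(\mathbf y^i\vee\mathbf r)\ge\beta_0+\sigma_i\big[F(\mathbf x+\mathbf r+\mathbf h)-F(\mathbf x+\mathbf r)\big]\ge\beta_0-\sigma_i\beta_1.$$

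Let $g_i=\langle\nabla F(\mathbf y^i),\mathbf v^i\rangle$. The non-negative vector $\mathbf y^i\vee\mathbf r-\mathbf y^i$ lies in $\mathcal Q$, so $g_i\ge\beta_0-\sigma_i\beta_1-F(\mathbf y^i)$. Also $\langle\nabla F(\mathbf y^i),\mathbf y^i\rangle\le\sigma_ig_i$. With $\Delta_i=\sigma_{i+1}-\sigma_i=\alpha_i(1-\sigma_i)$, smoothness yields
$$F(\mathbf y^{i+1})\ge(1-\Delta_i)F(\mathbf y^i)+\Delta_i(\beta_0-\sigma_i\beta_1)-\tfrac12LD^2\alpha_i^2.$$

The function $\phi(\sigma)=(\beta_0+\beta_1)(1-e^{-\sigma})-\beta_1\sigma$ is concave, vanishes at $0$, and satisfies $\phi'=\beta_0-\sigma\beta_1-\phi$. Therefore
$$\phi(\sigma_{i+1})\le(1-\Delta_i)\phi(\sigma_i)+\Delta_i(\beta_0-\sigma_i\beta_1).$$
By induction, $F(\mathbf y^T)+\frac12LD^2\sum_{i<T}\alpha_i^2\ge\phi(\sigma_T)\ge\sigma_T\phi(1)$.

Finally, let $J=F(\mathbf x\wedge\mathbf x^*)$. We have $\beta_0\ge\mathrm{OPT}-J$, and Lemma 3 gives $\beta_1\le2F(\mathbf x)-J$ and $J\le F(\mathbf x)$. Thus
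$$\phi(1)=(1-\tfrac1e)\beta_0-\tfrac1e\beta_1\ge(1-\tfrac1e)\mathrm{OPT}-(1-\tfrac2e)J-\tfrac2eF(\mathbf x)\ge(1-\tfrac1e)\mathrm{OPT}-F(\mathbf x).$$
The lemma follows because $\sigma_T\le1$. ∎

**Example 3.** Let $\Lambda=2/(1-1/e)$ and $\psi(d)=\Lambda(1-e^{-d})$, so that $d\le\psi(d)\le2<\Lambda-1$ on $[0,1]$. On $\mathcal P=\{(a,b,c,d)\in[0,1]^4:c+d\le1\}$, let
$$F=a+b-ab-d+(1-b)\big[(\Lambda-1)c+(1-c)\psi(d)\big].$$
All second derivatives are non-positive, and $F\ge b(1-d)\ge0$. The point $\mathbf x=(1,1,0,0)$ has value $1$ and gradient $(0,0,0,-1)$, so it is stationary.

The second phase has $a=b=0$. At $(0,0,0,d)$ we have $\partial_cF=\partial_dF=\Lambda e^{-d}-1>0$, so (3) may always choose $\mathbf v^i=\mathbf e_d$. Adding $\varepsilon d$ to $F$ would force this choice. Every iterate then has value $\psi(d)-d\le1$, whereas $F(1,0,1,0)=\Lambda$.

**Theorem 9.** *Suppose that $\nabla F$ is $L$-Lipschitz and that the first phase returns any stationary point $\mathbf x$. Run (3) with a constant step $\alpha\le1/2$ for $T=\lceil\alpha^{-1}\ln(1/\alpha)\rceil$ iterations. Then*
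$$\max\{F(\mathbf x),F(\mathbf y^T)\}\ge(1-\alpha)\,\frac{1-1/e}{2}\,\mathrm{OPT}-O\big(LD^2\alpha\ln(1/\alpha)\big).$$
*No choice of step sizes in (3) guarantees a ratio above $(1-1/e)/2$.*

*Proof.* Apply Lemma 8 with $\sigma_T\ge1-\alpha$, and use Example 3. ∎

## 4 Adaptive Restarts

We now construct a hard instance for every open scheme. A coordinate $c$ belongs to a very good solution, but the solver never uses it. It uses a fresh *decoy* coordinate instead. The decoy collects half of the gain that $c$ offers, so that exchanging it for $c$ no longer pays. The objective is truncated so that stronger decoys bring no further gain from this source. Two public blocks of coordinates each consist of a good half and a bad half, and the solver treats the halves alike.

Throughout this section $\varepsilon>0$ is sufficiently small. Constants in $O(\cdot)$ are absolute.

### 4.1 Base Functions

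With $m=(3-\sqrt5)/2$, set
$$q=3.55,\qquad\tau=(1+q)m,\qquad\lambda=q-\tau=1.812\ldots,\qquad\rho_1=2(1+q+\lambda),\qquad\rho_2=2q\lambda.$$
We have $\rho_1+\rho_2=2(1+q)^2(1-m)$ and $m^2=3m-1$. Hence

$$V:=\frac{\rho_1+\rho_2+\tau^2}{2}=\frac{1+m}{2}(1+q)^2,\qquad V^*:=(1+q)^2+\rho_1+\rho_2=\sqrt5\,(1+q)^2,\qquad\frac V{V^*}=\frac{\sqrt5-1}4.\tag{4}$$

Let $\mu$ be the convolution of $\min\{y,0\}$ with a smooth even probability density supported in $[-\varepsilon,\varepsilon]$. It is concave and satisfies $0\le\mu'\le1$. Define the smooth minimum
$$\operatorname{smin}(y,z)=z+\mu(y-z).$$
It is non-decreasing in both arguments and lies between $\min\{y,z\}-\varepsilon$ and $\min\{y,z\}$. It equals $\min\{y,z\}$ when $|y-z|\ge\varepsilon$.

For $\mathbf w=(a_1,a_2,b_1,b_2)\in[0,1]^4$ and $c\in[0,1]$, put $Y=2qa_1+q^2a_2$ and
$$\begin{aligned}
K&=(a_1+\rho_1)(1-b_1)+(Y+\rho_2)(1-b_2),\\
H&=a_1+Y(1-b_2)+b_2\operatorname{smin}(Y,q^2),\\
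U&=K-H=\rho_1(1-b_1)+\rho_2(1-b_2)-a_1b_1-b_2\operatorname{smin}(Y,q^2),\\
G&=1-a_1+0.3(1-c).
\end{aligned}$$
Direct differentiation shows that $K$ and $H$ are DR-submodular. Both are non-negative, and $U$ is non-increasing in every variable. Up to small terms, $K$ and $H$ will be the objective at $c=1$ and $c=0$ when no decoy is used.

The solver will stay near the points $\mathbf w=(s,t,s,t)$ with $(s,t)$ in
$$\Omega=\{(s,t)\in[0,1]^2:2s+qt\le q\}.$$
At these points, with $c=0$ and up to $O(\varepsilon)$, the functions $H,U,G$ equal
$$\hat H=(1+2q)s+q^2t,\qquad\hat U=\rho_1(1-s)+\rho_2(1-t)-(s+qt)^2,\qquad\hat G=1.3-s.$$
Put $\xi=s+qt-\tau$. Since $2+4q-\rho_1=2\tau$ and $2q^2-\rho_2=2q\tau$, we have

$$\hat H+\tfrac12\hat U=V-\tfrac12\xi^2.\tag{5}$$

**Lemma 10.** *Let $(s,t)\in\Omega$.*

*(a) $\hat U\ge0.1$.*

*(b) If $2s+qt=q$, then $\hat G\le\xi^2/2$ and $4s(1-s)+\max\{0,\hat U/2-0.3\}\le\hat U/2+\hat G$.*

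*(c) Some $\theta\in\{0,\frac12\}$ satisfies $\theta\hat G\le\xi^2/2$ and $(1-\theta)\hat G\le\hat U/2+\theta\hat G$.*

*Proof.* On the edge $2s+qt=q$ we have $\xi=\lambda-s$ and
$$\hat U=(\rho_1-q^2)+(2\lambda-2)s-s^2\ge0.1+1.6s-s^2\ge0.1.$$
Since $\hat U$ decreases in $t$, part (a) follows.

On the same edge, $\xi^2\ge2\xi-1\ge2.6-2s=2\hat G$. Furthermore,
$$4s(1-s)-\hat G=5s-4s^2-1.3\le\tfrac{25}{16}-1.3<0.3,$$
$$4s(1-s)-\hat G-\hat U/2\le4.2s-3.5s^2-1.35\le1.26-1.35<0.$$
These inequalities prove (b).

For (c), take $\theta=\frac12$ if $\xi^2\ge\hat G$. Otherwise $\xi\le(1+\xi^2)/2<1.15-s/2$, and so
$$\Delta:=q-2s-qt=\lambda-s-\xi>0.65-s/2=\hat G/2.$$
Comparing with the edge point $(s,t+\Delta/q)$ gives
$$\hat U\ge2\lambda\Delta+(q-s)^2-(s+qt)^2=\Delta(2\lambda+q+qt)\ge7\Delta>2\hat G.$$
Thus $\theta=0$ works. ∎

### 4.2 The Instance

Fix $k$, an integer $N\ge2q/\varepsilon$, and scales $\eta_1,\dots,\eta_k\in(0,1]$. There are three kinds of coordinates.

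- Two blocks $W_1=\{1,\dots,2N\}$ and $W_2$ have $2N$ coordinates each.
- There is one coordinate $c$.
- There is one decoy $\ell=(j_\ell,p_\ell,\gamma_\ell,\theta_\ell)$ for every choice of a layer $j_\ell\in\{1,\dots,k\}$, an integer $p_\ell\in\{0,\dots,2N\}$, a strength $\gamma_\ell\in\varepsilon\mathbb Z\cap[0,13]$, and $\theta_\ell\in\{0,\frac12,1\}$.

Write $d_\ell=x_\ell/\eta_{j_\ell}$. The down-closed polytope $\mathcal P\subseteq[0,1]^n$ is defined by

$$c+\sum_\ell d_\ell\le1,\qquad\qquad x_i+\sum_{\ell:\,p_\ell\ge i}d_\ell\le1\quad(i\in W_1).\tag{6}$$

Split $W_1$ into halves $A_1,B_1$ and $W_2$ into halves $A_2,B_2$. Let $a_1,a_2,b_1,b_2$ be the averages of $\mathbf x$ over these four sets. The split is the hidden information, and $\mathcal P$ does not depend on it.

For a set $S$ of decoys, let $\gamma_S$ and $\theta_S$ be the maxima of $\gamma_\ell$ and $\theta_\ell$ over $S$, with value $0$ when $S=\emptyset$. Define
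$$f_S=H+cU+(1-c)\operatorname{smin}(U/2,\gamma_S)+\theta_SG+\sqrt\varepsilon\,\mathbb 1[S\ne\emptyset]+4\varepsilon(1+a_1+a_2+b_1+b_2),$$
$$F(\mathbf x)=\mathbb E\,f_R(\mathbf w,c).$$
Here $R$ contains each decoy independently with probability $\pi_\ell=\operatorname{smin}((1-\varepsilon)d_\ell,1)\in[0,1]$. For $0\le d_\ell\le1$, this probability is exactly $(1-\varepsilon)d_\ell$.

**Lemma 11.** *$F$ is smooth, non-negative and DR-submodular on $[0,1]^n$, and $\mathrm{OPT}\ge V^*$.*

*Proof.* The first three terms of $f_S$ sum to $cK+(1-c)[H+\operatorname{smin}(U/2,\gamma_S)]$. The bracket is at least $\min\{(H+K)/2,H\}-\varepsilon\ge-\varepsilon$. Hence $f_S\ge0$.

Put $\kappa=\mu'(U/2-\gamma_S)\in[0,1]$ and $\omega=c+(1-c)\kappa/2\in[0,1]$. The Hessian of $f_S$ in $\mathbf w$ is
$$(1-\omega)\nabla^2H+\omega\nabla^2K+\tfrac14(1-c)\,\mu''(U/2-\gamma_S)\,\nabla U\nabla U^{\top}.$$
It is entrywise non-positive, because $\nabla U\le\mathbf 0$ and $\mu''\le0$. Also $f_S$ is affine in $c$, and $\partial_c\nabla_{\mathbf w}f_S=(1-\kappa/2)\nabla U\le\mathbf 0$. So $f_S$ is DR-submodular in $(\mathbf w,c)$.

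For $\ell\notin S$, the marginal $f_{S\cup\{\ell\}}-f_S$ equals

$$(1-c)\big[\operatorname{smin}(U/2,\gamma_\ell)-\operatorname{smin}(U/2,\gamma_S)\big]^++(\theta_\ell-\theta_S)^+G+\sqrt\varepsilon\,\mathbb 1[S=\emptyset].\tag{7}$$

This is non-negative and non-increasing in $S$. When $\gamma_\ell\ge\gamma_S$, the bracket is non-decreasing in $U$, since $\mu'$ is non-increasing. Otherwise its positive part is zero. Hence (7) is also non-increasing in $(\mathbf w,c)$.

It follows that $\mathbb Ef_R$ is DR-submodular in $(\mathbf w,c,\boldsymbol\pi)$ and non-decreasing in $\boldsymbol\pi$. The map to $\mathbf w$ is linear with non-negative coefficients. Each $\pi_\ell$ is a concave non-decreasing function of $x_\ell$. By the chain rule, $F$ is DR-submodular.

Finally, the indicator vector of $A_1\cup A_2\cup\{c\}$ is feasible. Its value is at least $K(1,1,0,0)=V^*$. ∎

### 4.3 The Solver

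The following rule answers a cap $\mathbf u$ in round $j$. It does not look at the split.

1. Let $t'$ be the average of $\mathbf u$ over $W_2$, and let $s_p=\frac1{2N}\sum_{i\in W_1,\,i>p}u_i$. Take the least $p\ge0$ with $2qs_p+q^2t'\le q^2+2\varepsilon$. It exists because $s_{2N}=0$.
2. Put $s=s_p$ and $t=\min\{t',1-2s/q\}$. Then $(s,t)\in\Omega$ and $t=t'+O(\varepsilon)$. All hatted quantities are evaluated at this point.
3. If $p>0$, put $\theta=1$. If $p=0$, take $\theta$ from Lemma 10(c).
4. Let $\gamma$ be the largest multiple of $\varepsilon$ that is at most $\hat U/2-(C+1)\varepsilon$, where $C$ is the absolute constant fixed below. Lemma 10(a) and $\rho_1+\rho_2<26$ show that $\gamma\in[0,13]$.
5. Let $\ell=(j,p,\gamma,\theta)$. Set $x_\ell=\eta_j$, and set $x_i=u_i$ on $(W_1\setminus\{1,\dots,p\})\cup W_2$. Set all other coordinates to zero.

If $p>0$, the minimality of $p$ and the bound $q/N\le\varepsilon/2$ give $2qs+q^2t'>q^2+\frac32\varepsilon$. In that case $(s,t)$ lies on the edge $2s+qt=q$.

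Call the answer *balanced* if $|a_1-s|\le\varepsilon/50$ and $|a_2-t'|\le\varepsilon/50$. The same bounds then hold for $b_1$ and $b_2$. Since $2q+q^2<25$, a balanced answer satisfies

$$Y\le q^2+\tfrac52\varepsilon,\qquad\text{and}\qquad Y\ge q^2+\varepsilon\ \text{ if }p>0.\tag{8}$$

Consequently $H,U,G$ are within $O(\varepsilon)$ of $\hat H,\hat U,\hat G$ at such an answer. These quantities do not involve $\gamma$. Fix $C$ so that $|U-\hat U|\le C\varepsilon$ at every balanced answer.

**Lemma 12.** *If the answer $\mathbf x$ is balanced and $u_\ell\ge\eta_j$, then $\mathbf x$ is a strict local maximum in $\mathcal P(\mathbf u)$. Moreover,*

$$F(\mathbf x)=V-\tfrac12\xi^2+\theta\hat G+O(\sqrt\varepsilon)\le V+O(\sqrt\varepsilon).\tag{9}$$

*Proof.* The point satisfies (6) and $\mathbf x\le\mathbf u$. At $\mathbf x$ we have $c=0$. The set $R$ equals $\{\ell\}$ with probability $1-\varepsilon$ and is empty otherwise. In both cases $\gamma_R\le U/2-\varepsilon$, so $\operatorname{smin}(U/2,\gamma_R)=\gamma_R$ and its derivative in $U$ vanishes. Also $\gamma=\hat U/2+O(\varepsilon)$. Thus
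$$F(\mathbf x)=\hat H+\hat U/2+\theta\hat G+O(\sqrt\varepsilon).$$
Now (9) follows from (5) and Lemma 10(b),(c).

*Derivatives on the blocks.* Write $\mu'$ for $\mu'(Y-q^2)$. Then
$$\begin{aligned}
\partial_{a_1}F&=1-(1-\varepsilon)\theta+2q(1-b_2+b_2\mu')+4\varepsilon,&\qquad\partial_{b_1}F&=4\varepsilon,\\
\partial_{a_2}F&=q^2(1-b_2+b_2\mu')+4\varepsilon,&\qquad\partial_{b_2}F&=\operatorname{smin}(Y,q^2)-Y+4\varepsilon.
\end{aligned}$$
All four are positive; for the last one we use (8). Hence $\partial_iF>0$ for every $i\in W_1\cup W_2$.

Let $E=\sum_{i\le p}\partial_iF$, which is $0$ when $p=0$. If $p>0$, then $\theta=1$ and, by (8), $\mu'=0$. Therefore
$$\partial_{a_1}F=2q(1-t)+O(\varepsilon)=4s+O(\varepsilon).$$
At most $N(1-a_1)$ coordinates of $A_1$ are zero, and each has partial derivative $\partial_{a_1}F/N$. The coordinates of $B_1$ contribute at most $4\varepsilon$ in total. So $E\le4s(1-s)+O(\varepsilon)$.

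*The remaining derivatives.* We use (7) and $\operatorname{smin}(U/2,\cdot)\le U/2=\gamma+O(\varepsilon)$. For every decoy $\ell'\ne\ell$,
$$\begin{aligned}
\partial_{d_\ell}F&=\hat U/2+\theta\hat G+\sqrt\varepsilon+O(\varepsilon),\\
\partial_{d_{\ell'}}F&\le(1-\theta)\hat G+O(\varepsilon),\\
\partial_cF&=\hat U/2-0.3\,\theta+O(\varepsilon).
\end{aligned}$$
In the second line, the event $R=\emptyset$ contributes $O(\varepsilon)$ because (7) is bounded.

Let $M$ be the maximum of $0$, $\partial_cF$ and all $\partial_{d_{\ell'}}F$ with $\ell'\ne\ell$. Apply Lemma 10(c) if $p=0$, and Lemma 10(b) if $p>0$. In both cases

$$E+M\le\hat U/2+\theta\hat G+O(\varepsilon)<\partial_{d_\ell}F.\tag{10}$$

*Stationarity.* Let $\mathbf z\in\mathcal P(\mathbf u)$ and $\nu=1-d_\ell(\mathbf z)\ge0$. By (6), we have $z_i\le\nu$ for $i\le p$, and $c(\mathbf z)+\sum_{\ell'\ne\ell}d_{\ell'}(\mathbf z)\le\nu$. Therefore
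$$\langle\nabla F(\mathbf x),\mathbf z-\mathbf x\rangle\le\nu\,(E+M-\partial_{d_\ell}F)+\sum_{i\in(W_1\setminus\{1,\dots,p\})\cup W_2}\partial_iF\cdot(z_i-u_i).$$
By (10), every term on the right is non-positive. All terms vanish only if $\nu=0$ and $z_i=u_i$ throughout the sum, which forces $\mathbf z=\mathbf x$. ∎

**Theorem 13.** *Let $k\ge1$ and $\delta\in(0,1)$. For every open $k$-round restart scheme, there are a solver and an instance of (1) with the following properties. The function $F$ is smooth, $\mathcal P$ is a polytope, and $n=O_\delta(k\log(2k))$. With probability at least $1-\delta$, every answer $\mathbf x^j$ is a strict local maximum in $\mathcal P(\mathbf u^j)$ and satisfies*
$$F(\mathbf x^j)\le\Big(\frac{\sqrt5-1}4+\delta\Big)\mathrm{OPT}.$$
*Consequently, for every $k$, the best ratio of an open $k$-round restart scheme is exactly $(\sqrt5-1)/4$.*

*Proof.* Choose $\varepsilon$ so small that the error in (9) is at most $\delta V^*$. Put $N=\lceil1250\,\varepsilon^{-2}\ln(8k/\delta)\rceil$. This fixes $n=O(kN/\varepsilon)$.

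Run the scheme against the rule above. Abort in round $j$ if some decoy of layer $j$ has cap below $\eta_j$. We choose the scales in order. The run up to and including the choice of $\mathbf u^j$ depends only on the coins and on $\eta_1,\dots,\eta_{j-1}$. Earlier answers vanish on layer $j$, so openness makes all caps on this finite layer positive. Hence some $\eta_j>0$ makes the probability of aborting in round $j$ at most $\delta/(2k)$.

Now choose the two splits uniformly at random. The run does not depend on them. By Hoeffding (1963), the mean of $N$ samples drawn without replacement from numbers in $[0,1]$ deviates from the population mean by more than $\zeta$ with probability at most $2e^{-2N\zeta^2}$. So some answer is unbalanced with probability at most $4ke^{-N\varepsilon^2/1250}\le\delta/2$.

By averaging, there are fixed splits for which, with probability at least $1-\delta$ over the coins, the run does not abort and every answer is balanced. On this instance, let the solver follow the rule whenever Lemma 12 applies. In all other cases it returns a global maximizer in $\mathcal P(\mathbf u^j)$. Lemmas 11 and 12, together with (4), prove the first statement.

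The expected output is at most $(\frac{\sqrt5-1}4+2\delta)\mathrm{OPT}$, and $\delta$ is arbitrary. Lemma 4 supplies an open scheme that attains $(\sqrt5-1)/4$. ∎

### 4.4 Discussions

The proof tolerates two kinds of extra information. First, the main term of (9) is computed from the cap alone. So the solver may also report every value $F(\mathbf x^j)$ up to an additive error $\delta\,\mathrm{OPT}$. Second, suppose the scheme always gives unused coordinates a cap of at least some fixed $\eta>0$, as both known methods do. Then we may take every $\eta_j=\eta$ and reveal $\mathcal P$ in advance.

The proof does need openness, and we do not know whether zero caps on unused coordinates can help. The smoothness constant of our instance also grows as the scales $\eta_j$ shrink.

Theorem 13 limits what local optimality under caps can certify. It does not apply to methods that control the solver's path or change its objective. Simulated annealing (Oveis Gharan and Vondrák, 2011) controls the path, and so does the method of Theorem 9. Indeed $(1-1/e)/2>(\sqrt5-1)/4$, so one short-step run from the origin after an arbitrary first phase guarantees more than any open restart scheme.

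## 5 Conclusion

With worst-case stationary points, the multi-phase method has ratio $1/4$ for two phases and $2/7$ from the third phase onward. No open restart scheme improves on the single restricted search analyzed by Chen et al. (2023), whatever its number of rounds. Controlling the trajectory does help: short steps from the origin in the second phase raise the two-phase ratio to exactly $(1-1/e)/2$. It remains to determine the best ratio of schemes that are not open, and the exact two-phase ratio when both phases take short steps from the origin.
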